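# The Sequential Pshenichnyi-Rockafellar Lemma by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Wu characterized the minimizers of a proper lower semi-continuous convex function over a closed convex subset of a reflexive Banach space by sequences of ε-subgradients and ε-normals, with no qualification condition. We prove their theorem by separating two explicit convex sets and making three substitutions in the resulting inequality. No conjugate function or subdifferential calculus rule is used. The same construction gives their condition at nearby points and their multiplier rule for convex semidefinite programs.

## 1. Introduction

Let $f$ be a proper lower semi-continuous convex function on a reflexive Banach space, and let $C$ be a closed convex set. The Pshenichnyi-Rockafellar Lemma characterizes a minimizer $a\in C\cap\operatorname{dom}f$ of $f$ over $C$ by $0\in\partial f(a)+N_C(a)$, provided that a qualification condition holds. Jeyakumar and Wu [7, Theorem 3.3] removed this proviso. They showed that $a$ is a minimizer exactly when there are sequences with

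$$\varepsilon_n\to0,\qquad u_n\in\partial_{\varepsilon_n}f(a),\qquad v_n\in N_C^{\varepsilon_n}(a),\qquad u_n+v_n\to_*0. \tag{1}$$

Their proof starts from the identity $\operatorname{Epi}(f+g)^*=\operatorname{cl}(\operatorname{Epi}f^*+\operatorname{Epi}g^*)$, a consequence of the Fenchel-Moreau theorem. It then extracts sequences from the weak* closure, rewrites the two epigraphs in terms of ε-subdifferentials, and shows that the errors tend to zero.

One can also obtain (1) from the formula of Hiriart-Urruty and Phelps [6],
$$\partial(f+g)(a)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(a)+\partial_\varepsilon g(a)\big).$$
That formula contains the difficulty, however. Its usual proofs need either the conjugate of a sum or the support function of an ε-subdifferential. For related calculus rules, see Penot [9], Thibault [12], and Fitzpatrick and Simons [5]. Boţ, Csetnek and Wanka [3] recover the sequential lemma from a general perturbation theorem, and Correa, Hantoute and López [4] derive sequential sum rules from biconjugation. Both pass to exact subgradients through the Brøndsted-Rockafellar theorem.

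The aim of this note is to prove (1) directly. When $a=0$ and $f(0)=0$, we separate

$$\{(x,y,t): t\ge f(x),\ y\in C\}\qquad\text{from}\qquad\{(z,z,-\varepsilon):\|z\|\le1\}.$$

The coefficients of the separating hyperplane are the required $u$ and $v$, and they satisfy $\|u+v\|\le\varepsilon$. The whole argument is Lemma 3.1 and the short proof of Theorem 3.2. We then treat the other qualification free characterizations in [7], namely its Theorem 3.2, Corollary 3.5 and Theorem 4.2.

These characterizations are known, including their norm-convergent forms, and the contribution is the proof. Its ingredients also have precedents. Separating an epigraph from one point below it is the textbook proof that $\partial_\varepsilon f(a)\ne\emptyset$ [10]. Giving the objective and the constraint separate variables is the decoupling device of variational analysis [1]. Horizontal balls are tested against epigraphs in the theory of Wijsman and slice convergence [8]. Here the point in the textbook proof is replaced by a horizontal ball in the diagonal. We have not found this proof of (1) in the literature.

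## 2. Preliminaries

Unless stated otherwise, $X$ is a real reflexive Banach space with dual $X'$, the function $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex, $C\subset X$ is closed and convex, and $a\in C\cap\operatorname{dom}f$. For $\varepsilon\ge0$, the **ε-subdifferential** and the **ε-normal set** are

$$\partial_\varepsilon f(a)=\{u\in X': u(x-a)\le f(x)-f(a)+\varepsilon\ \ \forall x\in X\},$$
$$N_C^\varepsilon(a)=\{v\in X': v(y-a)\le\varepsilon\ \ \forall y\in C\}.$$

For $\varepsilon=0$ they are $\partial f(a)$ and $N_C(a)$. The **support function** of $C$ is $\sigma_C(v)=\sup_{y\in C}v(y)$. We write $\to_*$ for weak* convergence. As in [7], $\{\varepsilon_n\}\downarrow0$ means that $\varepsilon_n\ge0$ and $\varepsilon_n\to0$.

We use two standard facts: closed convex sets are weakly closed, and closed balls of a reflexive space are weakly compact [2, Chapter 3]. The only other tool is the Hahn-Banach theorem.

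**Proposition 2.1** (Separation [11, Theorems 3.4 and 3.12]). *Let $E$ and $K$ be disjoint nonempty convex subsets of a real Hausdorff locally convex space. Suppose that either*

*(a) $E$ is closed and $K$ is weakly compact, or*

*(b) $K$ is open.*

*Then there are a continuous linear functional $L$ and $c\in\mathbb R$ such that $L(e)\le c<L(k)$ for all $e\in E$ and $k\in K$.*

Case (b) is needed only for Theorem 3.4.

## 3. The Sequential Pshenichnyi-Rockafellar Lemma

We first prove the necessary condition for a fixed $\varepsilon$.

**Lemma 3.1.** *Let $a$ minimize $f$ over $C$, and let $\varepsilon>0$. Then there exist $u\in\partial_\varepsilon f(a)$ and $v\in N_C^\varepsilon(a)$ with $\|u+v\|\le\varepsilon$.*

**Proof.** After a translation, we may assume that $a=0$ and $f(0)=0$. In $X\times X\times\mathbb R$, put

$$E=\{(x,y,t): t\ge f(x),\ y\in C\},\qquad K=\{(z,z,-\varepsilon):\|z\|\le1\}.$$

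Both sets are convex, $E$ is closed, and $K$ is weakly compact. They are disjoint because $f\ge0$ on $C$. By Proposition 2.1(a), there are $u,v\in X'$ and $s\in\mathbb R$ such that

$$u(x)+v(y)-st<(u+v)(z)+s\varepsilon\qquad\text{for }(x,y,t)\in E,\ \|z\|\le1.$$

Setting all the variables to zero gives $s>0$, so we may rescale to $s=1$. With $t=f(x)$, this becomes

$$u(x)-f(x)+v(y)<(u+v)(z)+\varepsilon\qquad\text{for }x\in\operatorname{dom}f,\ y\in C,\ \|z\|\le1. \tag{2}$$

Now set two of the three variables to zero:

- $y=z=0$ gives $u\in\partial_\varepsilon f(0)$;
- $x=z=0$ gives $v\in N_C^\varepsilon(0)$;
- $x=y=0$ gives $\|u+v\|\le\varepsilon$. □

The main theorem of [7] follows.

**Theorem 3.2** ([7, Theorem 3.3]). *Let $X$ be a reflexive Banach space, $f$ a proper lower semi-continuous convex function on $X$, $C\subset X$ a closed convex set, and $a\in C\cap\operatorname{dom}f$. Then $a$ minimizes $f$ over $C$ if and only if there exist $\{\varepsilon_n\}\downarrow0$, $u_n\in\partial_{\varepsilon_n}f(a)$ and $v_n\in N_C^{\varepsilon_n}(a)$ with $u_n+v_n\to_*0$. At a minimizer, one can have $\|u_n+v_n\|\le\varepsilon_n=1/n$.*

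**Proof.** If $a$ is a minimizer, apply Lemma 3.1 with $\varepsilon=1/n$. Conversely, given such sequences and $x\in C$, the two defining inequalities add up to

$$f(x)-f(a)\ge(u_n+v_n)(x-a)-2\varepsilon_n,$$

and the right-hand side tends to $0$. □

In [7], this theorem is deduced from a version involving a convex cone $B$. We obtain that version from Lemma 3.1 by a small perturbation.

**Theorem 3.3** ([7, Theorem 3.2]). *Let $X,f,C,a$ be as in Theorem 3.2. Let $B\subset X'\times\mathbb R$ be a convex set whose weak\* closure is $\operatorname{Epi}\sigma_C=\{(v,\beta):\sigma_C(v)\le\beta\}$. Then $a$ minimizes $f$ over $C$ if and only if there exist $\{\varepsilon_n\}\downarrow0$, $u_n\in\partial_{\varepsilon_n}f(a)$ and $(v_n,\beta_n)\in B$ with*

$$u_n+v_n\to_*0\quad\text{and}\quad\beta_n+u_n(a)\to0.$$

**Proof.** Let $a$ be a minimizer. Lemma 3.1 gives $u_n\in\partial_{1/n}f(a)$ and $w_n\in N_C^{1/n}(a)$ with $\|u_n+w_n\|\le1/n$. In particular, $(w_n,w_n(a)+1/n)\in\operatorname{Epi}\sigma_C$.

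Since $X$ is reflexive, the weak* closure of the convex set $B$ is its weak closure, and hence its norm closure. So we can choose $(v_n,\beta_n)\in B$ within $1/n$ of this pair in each coordinate. Then

$$\|u_n+v_n\|\le 2/n,\qquad|\beta_n+u_n(a)|\le(2+\|a\|)/n.$$

Conversely, each $x\in C$ satisfies $v_n(x)\le\beta_n$, and so

$$f(x)-f(a)\ge(u_n+v_n)(x)-(\beta_n+u_n(a))-\varepsilon_n\to0.\qquad\square$$

To obtain exact subgradients, we enlarge $K$ until it touches $E$. This replaces the use of the Brøndsted-Rockafellar theorem in [7].

**Theorem 3.4** ([7, Corollary 3.5]). *Let $X,f,C,a$ be as in Theorem 3.2. Then $a$ minimizes $f$ over $C$ if and only if there exist $x_n\in\operatorname{dom}f$, $y_n\in C$, $u_n\in\partial f(x_n)$ and $v_n\in N_C(y_n)$ such that*

$$u_n+v_n\to_*0,\qquad\|x_n-a\|\to0,\qquad\|y_n-a\|\to0,$$
$$f(x_n)-u_n(x_n-a)-f(a)\to0,\qquad v_n(y_n-a)\to0.$$

*At a minimizer, one can have $\|u_n+v_n\|\to0$.*

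**Proof.** Assume again that $a=0$ and $f(0)=0$. Suppose that $0$ is a minimizer, and fix $\varepsilon>0$. Give $X\times X\times\mathbb R$ the maximum norm, keep $E$ as in Lemma 3.1, and take

$$K=\{(z,z,-\varepsilon^2):\|z\|\le\varepsilon\}.$$

The convex set $E-K$ is weakly closed, because $E$ is weakly closed and $K$ is weakly compact. By reflexivity, it has an element $p-k$ of least norm $\rho$, where $p=(\bar x,\bar y,\bar t)\in E$ and $k\in K$. Since $E-K$ omits the origin and contains $(0,0,\varepsilon^2)$, we have $0<\rho\le\varepsilon^2$. Hence $\|\bar x\|,\|\bar y\|\le\varepsilon+\varepsilon^2$.

The open convex set $G=\{w:\operatorname{dist}(w,K)<\rho\}$ contains $K$, misses $E$, and has $p$ in its closure. Separate $E$ from $G$ by Proposition 2.1(b), and note that $L(p)=c$. As in Lemma 3.1, we may normalize to $L(x,y,t)=u(x)+v(y)-t$. Then

$$u(x)-f(x)+v(y)\le c<(u+v)(z)+\varepsilon^2\qquad\text{for }x\in\operatorname{dom}f,\ y\in C,\ \|z\|\le\varepsilon. \tag{3}$$

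Because $L(p)=c$ and $\bar t\ge f(\bar x)$, the left-hand side attains the value $c$ at $(\bar x,\bar y)$. Thus $\bar x$ maximizes $u-f$, and $\bar y$ maximizes $v$ over $C$. In other words, $u\in\partial f(\bar x)$ and $v\in N_C(\bar y)$.

Comparison with the point $0$ shows that $u(\bar x)-f(\bar x)\ge0$ and $v(\bar y)\ge0$. The sum of these two numbers is $c$, and $c<\varepsilon^2$ by (3) with $z=0$. Finally, (3) with $x=y=0$ gives $\|u+v\|\le\varepsilon$. Taking $\varepsilon=1/n$ produces the required sequences.

Conversely, given the sequences, put $\varepsilon_n=\max\{u_n(x_n)-f(x_n),\,v_n(y_n)\}$. Then $\{\varepsilon_n\}\downarrow0$, $u_n\in\partial_{\varepsilon_n}f(0)$ and $v_n\in N_C^{\varepsilon_n}(0)$, so Theorem 3.2 applies. □

The next example shows that reflexivity cannot be dropped from Theorem 3.2. It combines the square root from [7, Example 3.4] with a standard pair of interlacing subspaces.

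**Example 3.5.** In $X=c_0$, with unit vectors $e_i$, let

$$C=\{x:x_{2k-1}=x_{2k}\ \forall k\ge1\},\qquad M=\{x:x_{2k}=x_{2k+1}\ \forall k\ge1\}.$$

Put $f(x)=-\sqrt{x_1}$ if $x\in M$ and $x_1\ge0$, and $f(x)=+\infty$ otherwise. Since $C\cap M=\{0\}$, the point $0$ minimizes $f$ over $C$.

Let $u,v\in\ell^1$ satisfy $u\in\partial_\varepsilon f(0)$ and $v\in N_C^\varepsilon(0)$. Testing $u$ on multiples of $e_{2k}+e_{2k+1}$, and $v$ on multiples of $e_{2k-1}+e_{2k}$, shows that $\sum_iu_i=u_1$ and $\sum_iv_i=0$. Testing $u$ on $te_1$ gives $tu_1\le\varepsilon-\sqrt t$ for all $t>0$. This forces $\varepsilon>0$, and the choice $t=4\varepsilon^2$ yields

$$\|u+v\|_1\ge|u_1|\ge\frac1{4\varepsilon}.$$

Weak* convergent sequences in $\ell^1$ are bounded, so (1) cannot hold.

If nets are allowed, the same proof works in every Hausdorff locally convex space. In Lemma 3.1, replace the unit ball by the compact set $\operatorname{conv}(P\cup-P)$, where $P\subset X$ is finite and nonempty. Then (2) gives $|u+v|<\varepsilon$ on $P$, and the pairs $(\varepsilon,P)$ index the required net. The converse is unchanged.

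## 4. Convex Semidefinite Programming

Let $S_n$ be the space of real symmetric $n\times n$ matrices, and let $F_0,\dots,F_m\in S_n$. Write

$$\hat F(x)=\sum_{i=1}^m x_iF_i,\qquad F(x)=F_0+\hat F(x),\qquad\hat F^*(Z)=(\operatorname{Tr}[F_1Z],\dots,\operatorname{Tr}[F_mZ]).$$

For a proper lower semi-continuous convex function $f$ on $\mathbb R^m$, consider

$$(SDP)\qquad\text{Minimize } f(x)\quad\text{subject to } F(x)\succeq0.$$

The multiplier rule in [7] requires a separate description of the support function of the feasible set [7, Lemma 4.1]. We avoid that step by replacing the diagonal with the graph of $\hat F$.

**Theorem 4.1** ([7, Theorem 4.2]). *Let $a\in\operatorname{dom}f$ satisfy $F(a)\succeq0$. Then $a$ solves (SDP) if and only if there exist $\{\varepsilon_k\}\downarrow0$, $u_k\in\partial_{\varepsilon_k}f(a)$ and $Z_k\succeq0$ such that*

$$u_k-\hat F^*(Z_k)\to0\quad\text{and}\quad\operatorname{Tr}[Z_kF(a)]\to0.$$

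**Proof.** After translating, and replacing $F_0$ by $F(a)$, we may assume that $a=0$ and $f(0)=0$. Suppose that $0$ solves (SDP), and let $\varepsilon>0$. In $\mathbb R^m\times S_n\times\mathbb R$, the closed convex set $\{(x,Y,t):t\ge f(x),\ F_0+Y\succeq0\}$ misses the compact convex set $\{(z,\hat F(z),-\varepsilon):\|z\|\le1\}$. Separating and normalizing as in Lemma 3.1, we obtain $u\in\mathbb R^m$ and $Z\in S_n$ such that

$$u(x)-f(x)-\operatorname{Tr}[ZY]<(u-\hat F^*(Z))(z)+\varepsilon$$

whenever $x\in\operatorname{dom}f$, $F_0+Y\succeq0$ and $\|z\|\le1$.

The same three substitutions give $u\in\partial_\varepsilon f(0)$, $\|u-\hat F^*(Z)\|\le\varepsilon$, and

$$\operatorname{Tr}[ZF_0]-\operatorname{Tr}[ZM]<\varepsilon\qquad\text{for all }M\succeq0,$$

where $M=F_0+Y$. Taking $M=\lambda hh^T$ with $h\in\mathbb R^n$ and $\lambda\to\infty$ shows that $Z\succeq0$. Taking $M=0$ then gives $0\le\operatorname{Tr}[ZF_0]<\varepsilon$. Now let $\varepsilon=1/k$.

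Conversely, if $F(x)\succeq0$, then $\hat F^*(Z_k)(x)=\operatorname{Tr}[Z_kF(x)]-\operatorname{Tr}[Z_kF_0]\ge-\operatorname{Tr}[Z_kF_0]$. Therefore

$$f(x)\ge(u_k-\hat F^*(Z_k))(x)-\operatorname{Tr}[Z_kF_0]-\varepsilon_k\to0.\qquad\square$$
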